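# Constructing the subdifferential from directional derivatives: the sharp exponent for gradients with entries in a fixed finite set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subdifferential of a finite max function is a polytope, and directional derivatives evaluate its support function. Audet and Hare reconstruct it in $\mathbb R^n$ from $O(n)$ directional derivatives when it has at most three vertices. We allow up to $k$ vertices, and assume that their coordinates lie in a fixed, known set $A$. If $|A|=2$, then $O(nk)$ exact directional derivatives suffice. If $3\le|A|<\infty$, then, as $k\to\infty$ and $n/\ln k\to\infty$, the optimal number is
$$\big(\min\{n,k\}/\ln k\big)^{(1+o(1))\ln k/\Delta(A)},$$
where $\Delta(A)$ is an explicit relative entropy. For $A=\{-1,0,1\}$ and $n\ge k$ this is $k^{(1+o(1))\log_2k}$. The lower bound also holds for randomized algorithms that only approximate the subdifferential to a small constant accuracy. In the same range, the formula gives the largest number of points of $A^n$ in the convex hull of $k$ of them. This determines the constant in the exponent of a bound of Bhargava, Saraf and Volkovich.

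**Key words.** subdifferential, directional derivative, Geometric Probing, lattice polytope, relative entropy.

**AMS subject classifications.** Primary 52B20, 68Q17; Secondary 49J52, 90C56.

## 1 Introduction

The subdifferential of a maximum of finitely many smooth functions is the convex hull of the active gradients. It determines the descent directions and the first order optimality conditions. When the function is a black box, one would like to recover this polytope from directional derivatives, and to know how many are needed.

Audet and Hare [2] treat this question in $\mathbb R^1$ and $\mathbb R^2$. In $\mathbb R^n$ they show that $3n-1$ directional derivatives suffice for at most two vertices, and $5n-1$ for at most three. They leave the case of more vertices open. Their $n$-dimensional algorithms advance one coordinate at a time. At each step the new coordinate takes only two or three values on the vertices, and the algorithm decides where these values occur.

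This paper determines how far that approach extends. We keep the assumption that the coordinates take few values, and let the number of vertices grow. Such subdifferentials are common. The dual function in a Lagrangian decomposition of a 0/1 program is a maximum of affine functions with gradients in $\{-1,0,1\}^n$. The pieces of a max-plus polynomial of degree at most $M$ in each variable have gradients in $\{0,\dots,M\}^n$.

Suppose that the subdifferential has at most $k$ vertices, all in $A^n$, where $A\subseteq\mathbb R$ is fixed and known. Put $m=\min\{n,k\}$. For finite $A$, rescale $A$ affinely so that its extreme elements are $0$ and $1$, and define
$$\Delta(A)=\min_{a,b\in A,\ a\ne b}K(b\|a),\qquad K(b\|a)=b\ln\frac ba+(1-b)\ln\frac{1-b}{1-a}.$$
For exact directional derivatives, we prove the following.

- If $|A|=2$, then $2(m+1)k+1$ evaluations suffice (Subsection 3.2).
- If $3\le|A|<\infty$, $k\to\infty$ and $n/\ln k\to\infty$, then
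$$\Big(\frac m{\ln k}\Big)^{(1+o(1))\,\ln k/\Delta(A)}\tag{1}$$
evaluations suffice for an algorithm that advances one coordinate at a time (Subsection 3.3).
- Under the same assumptions, every algorithm needs (1) evaluations in the worst case. This includes randomized algorithms that may make a Hausdorff error, in the maximum norm, of one fifth of the smallest gap in $A$ (Subsection 4.2).
- If $A$ is infinite, then exact reconstruction needs $2^{\Omega(m)}$ evaluations (Subsection 4.3).

The main result is that the second and third bounds match. The two-valued case extends to any number of vertices at polynomial cost. The three-valued case does not, and no method has a better exponent than working coordinate by coordinate.

Section 2 sets up the problem and reviews earlier work. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 collects the results and lists what remains open.

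## 2 Definitions and problem abstraction

Let $f=\max\{f_1,\dots,f_k\}$ with each $f_i\in\mathcal C^1(\mathbb R^n)$. At a point $\bar x$, the subdifferential and the directional derivative are
$$X=\partial f(\bar x)=\operatorname{conv}\{\nabla f_i(\bar x):f_i(\bar x)=f(\bar x)\},\qquad df(\bar x;d)=\max_{v\in X}v^\top d.$$
Every polytope $X$ arises in this way, by taking $f(x)=\max_{v\in X}v^\top x$ and $\bar x=0$. As in [2], the task is therefore to find the vertex set $X_v$ of $X$ from adaptive calls to the oracle
$$\mathsf D(d)=\max_{v\in X}v^\top d.$$
Only oracle calls are counted. Our $k$ is the bound called $n_f$ in [2].

An *$A$-polytope* is a nonempty polytope whose vertices lie in $A^n$. An algorithm has *accuracy* $\zeta$ if, on each input, it returns with probability at least $2/3$ a set within Hausdorff distance $\zeta$ of $X$. All distances are in the maximum norm.

For finite $A$, let $\operatorname{gap}(A)$ be the smallest distance between two of its elements. We study three quantities attached to the class of $A$-polytopes in $\mathbb R^n$ with at most $k$ vertices:

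- $Q_A(n,k)$ is the least worst-case number of calls of a deterministic algorithm that finds $X_v$;
- $R_A(n,k)$ is the least worst-case number of calls of a randomized algorithm with accuracy $\operatorname{gap}(A)/5$;
- $N_A(n,k)$ is the largest value of $|X\cap A^n|$.

Clearly $R_A\le Q_A$. All three quantities are nondecreasing in $k$. They are also nondecreasing in $n$, since one can append a constant coordinate. Finally, they are unchanged by an invertible affine map of $A$, since a call for $\alpha X+\beta\mathbf 1$ can be answered by one call for $X$.

### 2.1 Links to Geometric Probing and to lattice polytopes

The oracle $\mathsf D$ is the hyperplane probe of Dobkin, Edelsbrunner and Yap [6]. Their bounds for general polytopes are governed by the number of vertices plus the number of facets. The same is true of the oracle-based methods for Newton polytopes in [8, 12]. Even for $A=\{-1,0,1\}$, the number of facets can be exponential in $m$. Integrality is used by Hauenstein and Sottile [9], who read a vertex from one generic support value, and by Brysiewicz [4], who obtains termination by eliminating lattice points. We know of no earlier quasi-polynomial upper bound in terms of $n$ and $k$, or superpolynomial lower bound for a fixed finite $A$.

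The closest quantitative work concerns $N_A$. In their study of factors of sparse polynomials, Bhargava, Saraf and Volkovich [3] prove that
$$N_{\{0,\dots,M\}}(n,k)\le k^{O(M^2\log n)}$$
by an approximate Carathéodory theorem. They also give a Hadamard matrix example with $A=\{-1,0,1\}$ and $n=k$. It supplies one lattice point for each subspace of $\mathbb F_2^{\log_2k}$, which makes $k^{(1/4+o(1))\log_2k}$ points. Our results replace $1/4$ by the optimal constant $1$, and give the optimal constant for every finite $A$ with $|A|\ge3$.

Several of our tools are borrowed.

- The chain rule argument in Theorem 3.6 follows the pattern of lower bounds for random access codes [1].
- Lemma 4.1 adapts the hidden vertex argument of [6] and the hiding sets of Kaibel and Weltge [14]. The parity device in Theorem 4.7 goes back to Jeroslow [13].
- The role of relative entropy in random 0/1 polytopes was found by Dyer, Füredi and McDiarmid [7]. Lemma 4.2 is a statement of this kind, proved with ε-nets in the manner of Naszódi [16].
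- The hashing by polynomials in Proposition 4.3 is that of Kautz and Singleton [15].

### 2.2 Notation

We write $\mathrm e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $\mathbf 1_T$ for the indicator vector of $T$. The map $\pi_j$ keeps the first $j$ coordinates. Entropy $H$ and mutual information $I$ use natural logarithms; see [5] for their standard properties. The relative entropy $K$ takes values in $[0,\infty]$, with $0\ln0=0$.

If $3\le|A|<\infty$, then $\Delta=\Delta(A)$ is positive and finite. We set
$$\Lambda=\frac{\ln k}{\Delta}\,\ln\frac m{\ln k},$$
so that (1) equals $e^{(1+o(1))\Lambda}$. Statements involving $\Lambda$ refer to the regime
$$A\text{ fixed},\qquad3\le|A|<\infty,\qquad k\to\infty,\qquad n/\ln k\to\infty.\tag{2}$$
In this regime $m/\ln k\to\infty$, and hence $\ln k=o(\Lambda)$.

## 3 Upper bounds

Throughout this section $A$ is finite.

### 3.1 Reconstruction one coordinate at a time

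One oracle call is enough to find a vertex that maximizes a given direction $d$. Choose $\tilde d$ near $d$ so that $x\mapsto\tilde d^\top x$ is injective on the finite set $A^n$, and so that $d^\top x<d^\top y$ implies $\tilde d^\top x<\tilde d^\top y$ on that set. Exactly one point $v\in A^n$ satisfies $\tilde d^\top v=\mathsf D(\tilde d)$. It is a vertex of $X$, and it maximizes $d$ over $X$. We denote it by $v(d)$.

The algorithm keeps a set $S$ of known vertices. It first finds the affine hull of $X$. It then lists the points with coordinates in $A$ that lie in successive projections of $X$. Listing only the vertices of the projections would not be enough, because a vertex of $X$ may project to an interior point.

**Algorithm 3.1** (Finding $X_v$ for an $A$-polytope $X\subset\mathbb R^n$, given $A$ and the oracle $\mathsf D$).

*Initialize:*

1. Set $S=\{v(0)\}$.
2. Choose $d$ so that $d^\top x$ is constant on $\operatorname{aff}S$, and differs from this constant at every point of $A^n\setminus\operatorname{aff}S$. Add $v(d)$ and $v(-d)$ to $S$. Repeat this step until it leaves $\operatorname{aff}S$ unchanged.
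3. Let $n_0=\dim\operatorname{aff}S$. Reorder the coordinates so that $\pi_{n_0}$ is injective on $\operatorname{aff}S$. Let $Y_0$ consist of the empty tuple.

*For $j$ from $1$ to $n_0$:*

4. Process each $y\in Y_{j-1}\times A$ as follows. While $y\notin\pi_j(\operatorname{conv}S)$ and $y$ has not been rejected:
   - choose $d\in\mathbb R^j$ with $d^\top y>d^\top\pi_j(x)$ for all $x\in S$, and compute $v=v((d,0))$;
   - if $d^\top\pi_j(v)<d^\top y$, then reject $y$; otherwise add $v$ to $S$.
5. Let $Y_j$ be the set of those $y$ that were not rejected.

*Return $S$.*

**Example 3.2.** Let $A=\{-1,0,1\}$ and $X=\operatorname{conv}\{\pm\mathrm e_1,\dots,\pm\mathrm e_n\}$. Then $Y_j=\{0,\pm\mathrm e_1,\dots,\pm\mathrm e_j\}$. Iteration $j$ examines $3(2j-1)$ candidates and rejects $4j-4$ of them. The algorithm makes $O(n^2)$ calls, although $X$ has $2^n$ facets.

**Theorem 3.3** (Convergence of Algorithm 3.1). *Let $A$ be finite, and let $X\subset\mathbb R^n$ be an $A$-polytope with at most $k$ vertices. Then Algorithm 3.1 returns $X_v$ after at most*
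$$2k+1+|A|\,m\,N_A(m,k)$$
*oracle calls. It does not need to know $k$.*

**Proof.** The set $S$ is always contained in $X_v$. The direction in step 2 exists, because it only has to avoid finitely many proper subspaces of the space of directions constant on $\operatorname{aff}S$.

In the last execution of step 2, both $v(d)$ and $v(-d)$ lie in $\operatorname{aff}S$. Thus $d$ is constant on $X$, and the choice of $d$ forces $X_v\subset\operatorname{aff}S$. Hence $\operatorname{aff}S=\operatorname{aff}X$ and $n_0\le m$.

We claim that after iteration $j$,
$$Y_j=\pi_j(X)\cap A^j\subseteq\pi_j(\operatorname{conv}S).$$
By induction, every point of $\pi_j(X)\cap A^j$ lies in $Y_{j-1}\times A$. A rejected candidate is strictly separated from $\pi_j(X)$. A call in step 4 that does not reject $y$ finds a vertex outside $S$, so the inner loop ends. A candidate that is not rejected then lies in $\pi_j(\operatorname{conv}S)\subseteq\pi_j(X)$. This proves the claim.

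For $x\in X_v$, the claim gives $\pi_{n_0}(x)\in\pi_{n_0}(\operatorname{conv}S)$. By injectivity $x\in\operatorname{conv}S$, and so $x\in S$.

Suppose that the initialization finds $k_0$ vertices. Each execution of step 2 but the last adds a vertex, so the initialization uses at most $2k_0+1$ calls. In step 4, at most $k-k_0$ calls add a vertex. At most $|A|\sum_{j<n_0}|Y_j|\le|A|\,m\,N_A(m,k)$ calls reject a candidate. ∎

### 3.2 Subcase with two values

**Corollary 3.4.** *If $|A|=2$, then $Q_A(n,k)\le2(m+1)k+1$. If it is only known that each coordinate takes at most two values on $X_v$, possibly depending on the coordinate, then $2n$ further calls suffice.*

**Proof.** A point of $\{0,1\}^n$ that lies in a $\{0,1\}$-polytope is one of its vertices. So $N_A(m,k)\le k$, and Theorem 3.3 applies. For the second statement, the values of coordinate $j$ are $\mathsf D(\mathrm e_j)$ and $-\mathsf D(-\mathrm e_j)$. Discard the constant coordinates and rescale each of the others to $\{0,1\}$. ∎

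### 3.3 Subcase with three or more values

It remains to bound $N_A$. Rescale $A$ so that its extreme elements are $0$ and $1$. We begin with a single coordinate.

**Lemma 3.5.** *Let $3\le|A|<\infty$ and $\varepsilon>0$. There is $\delta_0\in(0,1)$ with the following property. If $Z\in A$ and $B\in\{0,1\}$ are random variables with $\Pr(B=1\mid Z)=Z$, and $0<\delta\le\delta_0$, then*
$$H(Z)\le\frac{(1+\varepsilon)\ln(1/\delta)}{\Delta}\,I(Z;B)+|A|\,\delta.$$

**Proof.** Write $p_b=\Pr(Z=b)$. Let $a$ be a most likely value, and put $\theta=1-p_a$. Give $a$ weight $1$ and every other element of $A$ weight $\delta$. Gibbs' inequality for these weights yields
$$H(Z)\le\theta\ln(1/\delta)+\ln(1+|A|\delta)\le\theta\ln(1/\delta)+|A|\delta.\tag{3}$$

The mean $\bar z=\mathbb EZ$ satisfies $|\bar z-a|\le\theta$, and
$$I(Z;B)=\sum_{b:\,p_b>0}p_b\,K(b\|\bar z).$$
Each function $K(b\|\cdot):[0,1]\to[0,\infty]$ is continuous, and $K(b\|a)\ge\Delta$ for $b\ne a$. So there is $\theta_0>0$, depending only on $A$ and $\varepsilon$, such that $\theta\le\theta_0$ implies $K(b\|\bar z)\ge\Delta/(1+\varepsilon)$ for all $b\ne a$. In this case $I(Z;B)\ge\theta\Delta/(1+\varepsilon)$, and (3) gives the result.

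The laws with $\theta\ge\theta_0$ form a compact set that contains no point mass. On this set $I(Z;B)$ is continuous and positive, so it is bounded away from zero. Since $H(Z)\le\ln|A|$, the result holds for these laws once $\delta_0$ is small enough. ∎

**Theorem 3.6** (Upper bound). *In the regime (2),*
$$\ln N_A(n,k)\le(1+o(1))\Lambda\qquad\text{and}\qquad\ln Q_A(n,k)\le(1+o(1))\Lambda.$$

**Proof.** Let $X$ be an $A$-polytope with at most $k$ vertices. If $n>k$, then the projection onto a suitable set of $k$ coordinates is injective on $X$. For the first inequality we may therefore assume that $n=m$.

Let $Z$ be uniform on $X\cap A^m$. Writing each such point as a convex combination of vertices defines a random vertex $V$ with $\mathbb E(V\mid Z)=Z$. Given $(Z,V)$, let $B_j$ be a bit that equals $1$ with probability $V_j$. Then $\Pr(B_j=1\mid Z)=Z_j$. Hence Lemma 3.5 applies to $(Z_j,B_j)$ conditionally on each value of $Z_{<j}=(Z_1,\dots,Z_{j-1})$.

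By data processing and the chain rule,
$$\sum_{j=1}^mI(Z_j;B_j\mid Z_{<j})\le\sum_{j=1}^mI(Z_j;V\mid Z_{<j})=I(Z;V)\le\ln k.$$
Fix $\varepsilon>0$ and take $\delta=(\ln k)/m$, which is eventually at most $\delta_0$. Then
$$\ln|X\cap A^m|=\sum_{j=1}^mH(Z_j\mid Z_{<j})\le(1+\varepsilon)\Lambda+|A|\ln k.$$
Since $\ln k=o(\Lambda)$, the first inequality follows. Theorem 3.3 then gives the second. ∎

## 4 Lower bounds

### 4.1 Hiding one vertex

Both lower bounds add one unknown point to a fixed polytope $P$. Write $X_z=\operatorname{conv}(P\cup\{z\})$. We say that a direction $d$ *detects* $z$ if $d^\top z>\max_{x\in P}d^\top x$.

**Lemma 4.1.** *Let $P$ be an $A$-polytope with at most $k-1$ vertices, let $\mathcal Z\subseteq A^n$ be finite and nonempty, and let $\zeta\ge0$. Suppose that*

1. *each direction detects at most $\beta|\mathcal Z|$ points of $\mathcal Z$;*
2. *for each $z'\in\mathcal Z$, at most $\beta'|\mathcal Z|$ points of $\mathcal Z$ are within distance $2\zeta$ of $X_{z'}$.*

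*If a randomized algorithm makes at most $\kappa$ calls and has accuracy $\zeta$ on $A$-polytopes with at most $k$ vertices, then $\kappa\beta+\beta'\ge2/3$.*

**Proof.** Fix the random choices and run the algorithm on $P$. Its calls detect at most $\kappa\beta|\mathcal Z|$ points. For each undetected $z$, the run on $X_z$ receives the same answers and produces the same output.

If this output is within distance $\zeta$ of both $X_z$ and $X_{z'}$, then $z$ is within distance $2\zeta$ of $X_{z'}$. So the output is acceptable for at most $\beta'|\mathcal Z|$ points $z$. The algorithm therefore succeeds on $X_z$ for at most $(\kappa\beta+\beta')|\mathcal Z|$ points $z$. Averaging over the random choices completes the proof. ∎

### 4.2 Subcase with finitely many values

Let $3\le|A|<\infty$, rescaled so that its extreme elements are $0$ and $1$. Fix distinct $a,b\in A$ with $K(b\|a)=\Delta$. Since $\Delta$ is finite, $0<a<1$. For $u\in\mathbb R^n$ define
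$$z(u)=a\mathbf 1+(b-a)u=b\mathbf 1+(a-b)(\mathbf 1-u).$$

We shall build a polytope with roughly $n+e^{\Delta t}$ vertices that contains $z(\mathbf 1_T)$ for every set $T$ of size $t$. The next lemma alone would give roughly the product $n\,e^{\Delta t}$, which is too large when $n$ is a power of $k$. We therefore apply it in a small auxiliary dimension, copy the coordinates by hashing, and cancel the resulting errors exactly with additional vertices.

We use the ε-net theorem [10] in the following form; see also [16, Lemma 3.2]. There is an absolute constant $C_0$ with this property. For every probability measure on a finite set $\Omega\subset\mathbb R^q$ and every $0<\vartheta\le1/3$, some set of at most $C_0\,q\,\vartheta^{-1}\ln(1/\vartheta)$ points of $\Omega$ meets every closed halfspace of measure at least $\vartheta$.

**Lemma 4.2.** *Fix $p\in(0,1)$, a finite set $F\subset[0,1]$ containing $p$, and $\varepsilon>0$. There is a constant $C$ such that, for all integers $q\ge1$ and all $L>0$, some set $W\subseteq\{0,1\}^q$ with $|W|\le Cq(L+1)e^L$ satisfies*
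$$\operatorname{conv}W\supseteq\Big\{x\in F^q:\ (1+\varepsilon)\sum_jK(x_j\|p)\le L\Big\}.$$

**Proof.** Let $x$ belong to the set on the right, let $d\in\mathbb R^q$, and put $\mathcal H=\{y:d^\top y\ge d^\top x\}$. Let $\mu$ and $\nu$ be the product measures on $\{0,1\}^q$ with means $p\mathbf 1$ and $x$. We bound $\nu(\mathcal H)$ from below, and then $\mu(\mathcal H)$.

Let $\xi$ have law $\nu$, and put $\Xi=d^\top(\xi-x)$. Let $\sigma$ be the smallest positive value of $y(1-y)$ for $y\in F$. We have
$$\mathbb E(\xi_j-x_j)^4\le x_j(1-x_j)\le\sigma^{-1}\big(x_j(1-x_j)\big)^2.$$
By independence, $\mathbb E\Xi^4\le(3+\sigma^{-1})(\mathbb E\Xi^2)^2$.

If $\mathbb E\Xi^2=0$, then $\nu(\mathcal H)=1$. Otherwise, we use $\mathbb E\Xi=0$ and the inequalities of Hölder and Cauchy–Schwarz to get
$$\frac{(\mathbb E\Xi^2)^3}{\mathbb E\Xi^4}\le(\mathbb E|\Xi|)^2=4\big(\mathbb E\max\{\Xi,0\}\big)^2\le4\,\mathbb E\Xi^2\;\nu(\mathcal H).$$
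In both cases $\nu(\mathcal H)\ge c:=1/(12+4\sigma^{-1})$.

For $\alpha>0$, consider the Rényi divergence
$$K_\alpha(y\|p)=\frac1\alpha\ln\big(y^{1+\alpha}p^{-\alpha}+(1-y)^{1+\alpha}(1-p)^{-\alpha}\big).$$
It vanishes at $y=p$. For $y\neq p$ it tends to $K(y\|p)>0$ as $\alpha\downarrow0$. So we can fix $\alpha$ with $K_\alpha(y\|p)\le(1+\varepsilon)K(y\|p)$ for all $y\in F$. Then
$$\mathbb E_\mu\big[(\nu/\mu)^{1+\alpha}\big]=\exp\Big(\alpha\sum_jK_\alpha(x_j\|p)\Big)\le e^{\alpha L}.$$
Hölder's inequality gives $c\le\nu(\mathcal H)\le\big(e^L\mu(\mathcal H)\big)^{\alpha/(1+\alpha)}$. Hence
$$\mu(\mathcal H)\ge\vartheta:=c^{1+1/\alpha}e^{-L}.$$

Apply the ε-net theorem to $\mu$ and $\vartheta$. The resulting set $W$ has the required size and meets $\mathcal H$ for every $x$ and $d$. No such $x$ can then be strictly separated from $W$, so $x\in\operatorname{conv}W$. ∎

Let $t,\lambda\ge1$ and $r\ge2$ be integers. We call a vector of any length *admissible* if its entries lie in $\{0,1/r,1\}$, at most $t$ of them equal $1$, and at most $\lambda rt$ of them equal $1/r$. Its support then has size at most
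$$s=(\lambda r+1)t.$$

**Proposition 4.3** (The construction). *Fix $\varepsilon\in(0,1)$ and an integer $\lambda\ge1$. There are an integer $r\ge2$ and a constant $C$, depending only on $A$, $\varepsilon$ and $\lambda$, with the following property. For all $n\ge2$ and $t\ge1$, some $A$-polytope $P\subset\mathbb R^n$ with at most*
$$C\,t^7(\ln n)^4\big(n+e^{(1+\varepsilon)\Delta t}\big)$$
*vertices contains $z(u)$ for every admissible $u\in\mathbb R^n$.*

**Proof.** *Constants.* For $\eta\in(0,1)$, define $p$ by
$$(1-\eta)(p-b)=a-b.\tag{4}$$
Since $p\to a$ as $\eta\to0$, we can fix $\eta$ so that $0<p<1$ and $K(b\|p)\le(1+\varepsilon/6)\Delta$.

Put $p_r=p+(b-p)/r$. Since $K(p_r\|p)=O(r^{-2})$, we can fix $r\ge2$ with $\lambda rK(p_r\|p)\le\varepsilon\Delta/6$.

*Hashing.* Let $\ell=\lceil\log_2n\rceil$ and $g=\lceil s\ell/\eta\rceil$. Choose a prime $q$ with $s^2\ell g\le q\le2s^2\ell g$. In the field $\mathbb F_q$, choose $s^2\ell$ disjoint subsets of size $g$, which we call *groups*.

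Since $q^\ell\ge n$, there are distinct polynomials $\phi_1,\dots,\phi_n$ over $\mathbb F_q$ of degree less than $\ell$. Any two of them agree at fewer than $\ell$ points. For $\rho\in\mathbb F_q$, define the linear map
$$E_\rho:\mathbb R^{\mathbb F_q}\to\mathbb R^n,\qquad(E_\rho w)_j=w_{\phi_j(\rho)}.$$
It sends $\mathbf 1$ to $\mathbf 1$, and 0/1 vectors to 0/1 vectors. For a group $G$, indices $i,j\le n$ and $1\le h\le\ell$, put
$$c_G(i,j)=|\{\rho\in G:\phi_i(\rho)=\phi_j(\rho)\}|,\qquad J(G,i,h)=\{j\ne i:c_G(i,j)\ge h\}.$$

*The polytope.* Let $w\in\mathbb R^{\mathbb F_q}$ be admissible. The point $x=b\mathbf 1+(p-b)(\mathbf 1-w)$ has entries in $F=\{p,p_r,b\}$, and
$$\sum_jK(x_j\|p)\le tK(b\|p)+\lambda rtK(p_r\|p)\le(1+\varepsilon/3)\Delta t.$$
Apply Lemma 4.2 with $\varepsilon/3$ in place of $\varepsilon$ and with $L=(1+\varepsilon)\Delta t$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, we obtain a set $W\subseteq\{0,1\}^{\mathbb F_q}$ of size $O(qte^L)$ such that
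$$b\mathbf 1+(p-b)(\mathbf 1-w)\in\operatorname{conv}W\quad\text{for every admissible }w.\tag{5}$$

Let $P$ be the convex hull of the following points of $A^n$:

- (I) the points $E_\rho\xi$, for $\rho\in\mathbb F_q$ and $\xi\in W$;
- (II) the point $b\mathbf 1$, and the points $b\mathbf 1+(a-b)\mathbf 1_{J(G,i,h)}$ for all $G$, $i$ and $h$.

There are at most $q|W|+s^2\ell^2n+1$ of them. Since $s=O(t)$ and $q=O(t^3\ell^2)$, this is within the stated bound.

*Containment.* Let $u\in\mathbb R^n$ be admissible. Call $\rho$ *bad* if $\phi_i(\rho)=\phi_j(\rho)$ for two distinct indices $i,j$ in the support of $u$. Fewer than $s^2\ell$ elements are bad, so some group $G$ contains none.

For $\rho\in G$, the vector $u^\rho=\sum_iu_i\mathrm e_{\phi_i(\rho)}$ has the same nonzero entries as $u$, and is therefore admissible. The $j$th coordinate of $\sum_{\rho\in G}E_\rho u^\rho$ is $\sum_iu_ic_G(i,j)$. We have $c_G(j,j)=g$, and $c_G(i,j)<\ell$ for $i\ne j$. Hence
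$$\frac1g\sum_{\rho\in G}E_\rho u^\rho=u+y,\qquad\text{where}\quad y=\sum_{i=1}^n\sum_{h=1}^{\ell}\frac{u_i}g\,\mathbf 1_{J(G,i,h)}.\tag{6}$$

Apply $E_\rho$ to (5) with $w=u^\rho$, and average over $\rho\in G$. This shows that
$$x^{\rm I}=b\mathbf 1+(p-b)(\mathbf 1-u-y)$$
is a convex combination of points of type (I).

The coefficients $u_i/g$ in (6) are nonnegative, and their sum over $i$ and $h$ is at most $s\ell/g\le\eta$. So
$$x^{\rm II}=b\mathbf 1+(a-b)\,y/\eta$$
is a convex combination of points of type (II). By (4), the terms in $y$ cancel:
$$(1-\eta)x^{\rm I}+\eta x^{\rm II}=b\mathbf 1+(a-b)(\mathbf 1-u-y)+(a-b)y=z(u).$$
Thus $z(u)\in P$. ∎

We now hide the point $z(\mathbf 1_T)$, where $T$ has size $\lambda t$ for a large constant $\lambda$. Most such points are far from $P$. Even so, a direction can detect one only by singling out more than $t$ elements of $T$.

**Theorem 4.4** (Lower bound). *In the regime (2),*
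$$\ln N_A(n,k)\ge(1-o(1))\Lambda\qquad\text{and}\qquad\ln R_A(n,k)\ge(1-o(1))\Lambda.$$

**Proof.** Fix $\varepsilon\in(0,1/10)$ and set
$$\gamma=\frac{|b-a|}{10},\qquad\lambda=\Big\lceil\frac{3\Delta}{\gamma^2}\Big\rceil,\qquad t=\Big\lfloor\frac{(1-\varepsilon)\ln k}{(1+\varepsilon)\Delta}\Big\rfloor,\qquad n'=\min\{n,\lfloor k^{1-\varepsilon}\rfloor\}.$$
We assume throughout that $k$ and $n/\ln k$ are large. Then $t\ge(\ln k)/(2\Delta)$ and $n'/t\to\infty$. Moreover,
$$t\ln\frac{n'}t\ge\Big(\frac{(1-\varepsilon)^2}{1+\varepsilon}-o(1)\Big)\Lambda.\tag{7}$$
Indeed, if $n'=n$, then $n'=m$ and $\ln(n'/t)=\ln(m/\ln k)+O(1)$. Otherwise $\ln(n'/t)=(1-\varepsilon-o(1))\ln k$, while $\ln(m/\ln k)\le\ln k$.

By monotonicity it suffices to work in $\mathbb R^{n'}$. Let $P\subset\mathbb R^{n'}$ be given by Proposition 4.3. It has $O(k^{1-\varepsilon}\ln^{11}k)$ vertices, and so at most $k-1$. It contains $z(\mathbf 1_T)\in A^{n'}$ whenever $|T|=t$. Therefore
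$$N_A(n,k)\ge\binom{n'}t\ge\Big(\frac{n'}t\Big)^t.\tag{8}$$

To bound $R_A$, we check the hypotheses of Lemma 4.1 for
$$\mathcal Z=\{z(\mathbf 1_T):|T|=\lambda t\},\qquad\zeta=\operatorname{gap}(A)/5.$$

*Each direction detects few points.* Given $d$, put $c=(b-a)d$, so that $d^\top z(u)=a\,d^\top\mathbf 1+c^\top u$. Let $U$ be the set of indices of the $s$ largest entries of $c$, with ties broken arbitrarily.

Suppose that $|T|=\lambda t$ and $|T\cap U|\le t$. Then $|U\setminus T|\ge\lambda rt$, so there is a set $U'\subseteq U\setminus T$ of size $r|T\setminus U|\le\lambda rt$. The vector
$$u=\mathbf 1_{T\cap U}+\tfrac1r\mathbf 1_{U'}$$
is admissible, so $z(u)\in P$. Also,
$$\frac1r\sum_{j\in U'}c_j\ge|T\setminus U|\min_{j\in U}c_j\ge\sum_{j\in T\setminus U}c_j.$$
Thus $d^\top z(\mathbf 1_T)\le d^\top z(u)$, and $d$ does not detect $z(\mathbf 1_T)$.

A detected point therefore has $|T\cap U|>t$. A uniformly random $T$ of size $\lambda t$ contains a given set of size $t$ with probability at most $(\lambda t/n')^t$. So the fraction of points detected is at most
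$$\binom st\Big(\frac{\lambda t}{n'}\Big)^t\le\Big(\frac{e\lambda s}{n'}\Big)^t=:\beta.$$

*Few points are close to $X_{z'}$.* Fix $z'\in\mathcal Z$, and let $T$ be uniformly random of size $\lambda t$. Define
$$\psi_T(x)=\frac1{\lambda t}\sum_{j\in T}x_j-\frac1{n'}\sum_{j=1}^{n'}x_j.$$
Hoeffding's inequality for sampling without replacement [11] states that, for each fixed $v\in[0,1]^{n'}$,
$$\Pr\big(|\psi_T(v)|\ge\gamma\big)\le2e^{-2\gamma^2\lambda t}.$$
By the choice of $\lambda$, the right side is at most $2k^{-3}$. The polytope $X_{z'}$ has at most $k$ vertices. So, with probability at least $1-2k^{-2}$, we have $|\psi_T|<\gamma$ on all of $X_{z'}$.

On the other hand, $\psi_T(z(\mathbf 1_T))=(b-a)(1-\lambda t/n')$, and $\lambda t/n'<1/10$. For such a set $T$ and every $x\in X_{z'}$,
$$2\,\|z(\mathbf 1_T)-x\|_\infty\ge|\psi_T(z(\mathbf 1_T))-\psi_T(x)|>\tfrac45|b-a|\ge4\zeta.$$
The second hypothesis thus holds with $\beta'=2k^{-2}\le1/3$.

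Lemma 4.1 now gives
$$R_A(n,k)\ge\frac1{3\beta}=\frac13\Big(\frac{n'}{e\lambda s}\Big)^t.\tag{9}$$
Since $s=O(t)$ and $t=o(\Lambda)$, the right sides of (8) and (9) both have logarithm $t\ln(n'/t)-o(\Lambda)$. Apply (7), and let $\varepsilon$ tend to $0$. ∎

Since $R_A\le Q_A$, Theorems 3.6 and 4.4 combine to give the main result.

**Corollary 4.5** (The sharp exponent). *Let $A\subset\mathbb R$ be a fixed finite set with $|A|\ge3$. As $k\to\infty$ and $n/\ln k\to\infty$, each of $\ln Q_A(n,k)$, $\ln R_A(n,k)$ and $\ln N_A(n,k)$ equals*
$$(1+o(1))\,\frac{\ln k}{\Delta(A)}\,\ln\frac{\min\{n,k\}}{\ln k}.$$

**Remark 4.6.** Two kinds of extra information leave the exponent unchanged.

Suppose first that the oracle also returns some maximizing point of $X$. If $d$ does not detect $z$, then a maximizer over $P$ is also a maximizer over $X_z$. The proof of Lemma 4.1 therefore still applies.

Suppose next that the algorithm is told the exact number of vertices. Run it on $P$ once for each of the $k$ possible announcements, stopping each run after $\kappa$ calls. The same proof gives $k(\kappa\beta+\beta')\ge2/3$. Since $\beta'=2k^{-2}$, the bound (9) loses only a factor $k=e^{o(\Lambda)}$.

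### 4.3 Subcase with infinitely many values

For $A=\mathbb R$, an exponential lower bound already follows from the facet argument of [6]. The next statement shows that every infinite $A$ behaves in this way, because three very unevenly spaced values are enough.

**Theorem 4.7.** *Let $t\ge2$, $n\ge2t+1$ and $k\ge3t+2$ be integers. Suppose that, after an invertible affine map, $A$ contains $\{0,1,\omega\}$ with $\omega\ge t$. This holds whenever $|A|>2t$. Then every randomized algorithm with accuracy $0$ on $A$-polytopes in $\mathbb R^n$ with at most $k$ vertices makes at least $2^t/3-1$ calls in the worst case.*

**Proof.** Suppose that $A$ contains $a_0<\dots<a_{2t}$. For some $i$ we have $a_{i+1}-a_i\le(a_{2t}-a_0)/(2t)$. At least one of $a_{2t}-a_i$ and $a_{i+1}-a_0$ is at least $(a_{2t}-a_0)/2$. Accordingly, $(a_i,a_{i+1},a_{2t})$ or $(a_{i+1},a_i,a_0)$ can be mapped affinely to $(0,1,\omega)$ with $\omega\ge t$.

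It suffices to work in $\mathbb R^{2t+1}$, with coordinates $(x,y,w)\in\mathbb R^t\times\mathbb R^t\times\mathbb R$. Let $P$ be the convex hull of the origin and the points
$$\omega(\mathrm e_j,0,0),\qquad\omega(0,\mathrm e_j,0),\qquad\omega(\mathrm e_j,\mathrm e_j,1),\qquad j=1,\dots,t.$$
Let $\mathcal Z$ consist of the $2^{t-1}$ points $(x,\mathbf 1-x,1)$ with $x\in\{0,1\}^t$ of even weight. The convex constraint $w\le\sum_j\min\{x_j,y_j\}$ holds on $P$ and fails on $\mathcal Z$. So $\mathcal Z\cap P=\emptyset$.

The $x$-parts of two distinct points of $\mathcal Z$ differ in at least two positions, say $i$ and $j$. Their midpoint is
$$\tfrac12(\mathrm e_i,\mathrm e_i,1)+\tfrac12(\mathrm e_j,\mathrm e_j,1)$$
plus a nonnegative combination of the vectors $(\mathrm e_l,0,0)$ and $(0,\mathrm e_l,0)$ of total weight $t-2$. Since $t-1\le\omega$, the midpoint lies in $P$. Hence no direction detects two points of $\mathcal Z$.

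In particular, a direction that strictly separates $z\in\mathcal Z$ from $P$ also strictly separates it from $X_{z'}$ for every other $z'\in\mathcal Z$. Lemma 4.1 applies with $\zeta=0$ and $\beta=\beta'=2^{1-t}$, and gives the bound. ∎

## 5 Discussion

The cost of reconstructing a subdifferential with many vertices depends on how many values its coordinates can take. It is polynomial for two values, quasi-polynomial for any larger fixed finite set, and at least exponential in $m$ for any infinite set. Table 1 collects the bounds.

| Set $A$ | Range | Optimal number of calls | Source |
|---|---|---|---|
| two values | all $n,k$ | at most $2(m+1)k+1$ | Corollary 3.4 |
| $\{-1,0,1\}$ | $n\ge k\to\infty$ | $k^{(1+o(1))\log_2k}$ | Corollary 4.5 |
| $\{0,1,2,3\}$ | $n\ge k\to\infty$ | $k^{(3+o(1))\log_2k}$ | Corollary 4.5 |
| finite, at least three values | regime (2) | $(m/\ln k)^{(1+o(1))\ln k/\Delta(A)}$ | Corollary 4.5 |
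| infinite | $m\to\infty$ | at least $2^{\Omega(m)}$ | Theorem 4.7 |

*Table 1: Oracle calls needed to find an $A$-polytope in $\mathbb R^n$ with at most $k$ vertices. The set $A$ is fixed and known, and $m=\min\{n,k\}$.*

The condition $n/\ln k\to\infty$ marks exactly where the cost becomes superpolynomial. If $n=O(\ln k)$, then $N_A(n,k)\le|A|^n$ is polynomial in $k$, and so is the bound of Theorem 3.3.

For $A=\{0,\dots,M\}$, Pinsker's inequality and a Taylor expansion at $1/2$ give $\Delta(A)\sim2/M^2$ as $M\to\infty$. The quadratic dependence on $M$ in the lattice point bound of [3] is therefore necessary.

Two questions remain open. First, our error terms depend on $A$, so the results do not give the exponent when $A$ grows with $n$. Second, Algorithm 3.1 reads a whole vertex from one exact value, which requires high precision. The lower bounds apply equally to inexact oracles, but we have not determined how much error can be tolerated without changing the exponent in (1).
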